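# Summing the loop expansion of stochastic integrate-and-fire networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Field theories of spiking neurons correct a mean field prediction by a series of loop diagrams. For the stochastic leaky integrate-and-fire neuron, the loop parameter equals one. Here, we determine what the whole series sums to for stationary averages under constant input, which set the rates of large homogeneous networks. For exponential and integer-power intensities and any input above the reset, we prove that the series is Borel summable. Its sum, continued analytically to the physical loop parameter, is the exact renewal prediction. For exponential intensities, the series itself diverges factorially for almost all such parameters. For the threshold-linear intensity $\lfloor v-1\rfloor_+$ and any suprathreshold input, the series diverges and is summable in the same sense, but to a different rate, which we give in closed form. That rate is always too low, by a factor tending to $e$ at threshold. As a result, the coupling above which an active state can coexist with quiescence moves from $2$ in mean field theory and $9/4$ at one loop to $e$ with all loops. Its exact value is $1$.

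## I. Introduction

Loop expansions are a standard way to calculate the impact of fluctuations on neural activity [1–3]. Ocker developed one for integrate-and-fire networks with stochastic spike emission, and found that its one-loop reset diagram suppresses firing [4]. Paliwal, Ocker and Brinkman extended the one-loop analysis to exponential and threshold-power law intensities [5].

The size of successive loop orders has been estimated by power counting in other neural models [2, 3]. Such arguments require weak noise or weak nonlinearity. In an integrate-and-fire neuron, however, a single spike erases the whole membrane voltage. To our knowledge, there are no results on the loop series of this model beyond one loop. The model is also unusual in that renewal theory gives its stationary rate exactly. So we can ask: if every diagram were included, would the field theory return the renewal rate?

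Here, we answer this question for exponential and threshold-linear neurons. We first reduce the diagrams to a recursion. We then prove that the series is Borel summable, as it is for the anharmonic oscillator [6], and identify the sum. It is exact for a family of intensities that includes the exponential, and is always too low for the threshold-linear neuron of [4]. Finally, we examine the consequences for bistability and inhibitory stabilization.

Our proof uses a moment hierarchy of a kind studied for other processes with multiplicative resets [7, 8]. It draws on minimal solutions of recurrences [9], asymptotics of difference equations with small step size [10, 11], and norms on formal series like those of Boutet de Monvel and Krée [12].

## II. Model and loop expansion

We use the non-dimensionalized model of [4], with constant input $E>0$:

$$\partial_t v=-v+E-\dot n\,v. \tag{1}$$

The spike train $\dot n$ has intensity $f(v)$, and each spike resets $v$ to $0$. A time $s$ after a spike, the voltage is $v_s=E(1-e^{-s})$. If $f(E)>0$, renewal theory gives the stationary averages

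$$\langle F\rangle=\frac{\int_0^\infty F(v_s)\,\sigma(s)\,ds}{\int_0^\infty\sigma(s)\,ds},\qquad \sigma(s)=\exp\Big(-\int_0^s f(v_{s'})\,ds'\Big). \tag{2}$$

In particular, the rate is $\Phi(E)=\langle f\rangle=1/\int_0^\infty\sigma$.

The action of the field theory is

$$S=\tilde v^T(\partial_tv+v-E+\dot nv)+\tilde n^T\dot n-(e^{\tilde n}-1)^Tf. \tag{3}$$

Loops are counted by the weight $e^{-S/h}$, with $h=1$ in physical calculations [4, Appendix E]. Rescaling the response variables by $h$ shows that this weight describes spikes of size $h$ emitted at rate $f/h$. With the causal convention for the reset, each such spike sends $v$ to $(1-h)v$. The generator is

$$\phi\mapsto(E-v)\phi'(v)+f(v)\,\frac{\phi((1-h)v)-\phi(v)}{h}. \tag{4}$$

Let $u(v)=E-v-vf(v)$ be the mean field drift and $\bar v$ its positive equilibrium. We write $\mu[F]=\sum_Lh^L\mu_L[F]$ for the loop expansion of $\langle F\rangle$ around $\bar v$, and $r_L=\mu_L[f]$. Expanding Eq. 4, with $\psi=\phi'$, gives the stationary Schwinger–Dyson equation that the diagrams obey order by order:

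$$\mu[u\psi]=\sum_{n\ge1}\frac{(-h)^n}{(n+1)!}\,\mu\big[v^{n+1}f\,\psi^{(n)}\big],\qquad\mu[1]=1. \tag{5}$$

Since $u'(\bar v)\ne0$, we may take $\psi=(F-F(\bar v))/u$:

$$\mu[F]=F(\bar v)+\sum_{n\ge1}\frac{(-h)^n}{(n+1)!}\,\mu\Big[v^{n+1}f\,\partial_v^n\frac{F-F(\bar v)}{u}\Big]. \tag{6}$$

This determines each $\mu_L[F]$ uniquely, as a finite combination of derivatives of $F$ at $\bar v$. We take it as the definition of the perturbative loop expansion. At one loop it gives $\mu_1[v]=-\bar v^2f\,(2f'+\bar vf'')/[4(1+f+\bar vf')^2]$, the diagrammatic result of [5].

For $f=\lfloor v-1\rfloor_+$ and $E>1$, Eq. 6 yields

$$\mu[f]=(\sqrt E-1)\Big(1-\frac h8-\frac{13+9/\sqrt E}{384}\,h^2+\cdots\Big). \tag{7}$$

Solving for $E$ at a fixed mean voltage $m$ gives the self-consistent form of the expansion,

$$E=m^2+\frac{m(m-1)}4\,h+\frac{(m-1)(11m+3)}{96}\,h^2+\cdots. \tag{8}$$

Its first two terms give the one-loop equilibrium of [4].

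## III. Borel summation of single-neuron activity

A series $\sum a_Lh^L$ is *Borel summable* if $\mathcal B(p)=\sum a_Lp^L/L!$ converges near $0$ and continues along $[0,\infty)$ with at most exponential growth. For small $h>0$, its Borel sum is

$$\frac1h\int_0^\infty e^{-p/h}\,\mathcal B(p)\,dp. \tag{9}$$

We consider two cases:

- **(a)** $f(v)=\beta e^{\gamma v}\prod_{j=1}^d(v+\alpha_j)$, with $\beta>0$, $\gamma,\alpha_j\ge0$, $d\ge0$, and $E>0$;
- **(b)** $f(v)=v-1$, with $E>1$.

Case (a) includes the exponential intensities and the powers $\beta v^d$. Case (b) has the same diagrams as the threshold-linear neuron, since $\bar v=\sqrt E>1$.

**Theorem 1.** *In cases (a) and (b), $\mu[F]$ is Borel summable for every entire function $F$. Its Borel sum continues analytically to a neighborhood of $(0,1]$, and at $h=1$ it equals the right side of Eq. 2 for that $f$.*

*In case (a), the sum is the exact stationary average for the process of Eq. 4 at every $h\in(0,1]$. If also $f(\rho)<1-E/\rho$ for some $\rho>E$, then Eq. 9 itself converges at $h=1$.*

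The proof is in Appendices A–C. To outline it, write $f=\sum_jf_jv^j$. The stationary moments of Eq. 4 obey

$$Em_{k-1}=m_k+b_k\sum_jf_jm_{k+j},\qquad b_k=\frac{1-(1-h)^k}{kh},\quad k\ge1. \tag{10}$$

These equations make sense for complex $h$ in the disc $|1-h|<1$. For small $h$, $b_k$ varies slowly with $k$, so the ratio $m_k/m_{k-1}$ nearly solves

$$P_b(v)\equiv v+b\,vf(v)=E \tag{11}$$

with $b=b_k$. This is the mean field equation with a complex reset strength $b$. We show that its physical root remains the root of least modulus over the whole complex range of $b$. That controls the hierarchy uniformly up to the boundary of the disc near $h=0$, as Borel summation requires.

Is resummation necessary? Appendix D shows that it is.

**Theorem 2.** *(i) For $f=\beta e^v$ and Lebesgue-almost every $(\beta,E)\in(0,\infty)^2$,*

$$0<\limsup_{L\to\infty}|r_L/L!|^{1/L}<\infty .$$

*(ii) For $f=\lfloor v-1\rfloor_+$ and every $E>1$, the series $\sum r_Lh^L$ has zero radius of convergence. The same holds if $E$ is replaced by any convergent series $E(h)$ with $E(0)>1$.*

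The last statement shows that self-consistency does not restore convergence. If Eq. 8 converged at some $m>1$, it would define a convergent $E(h)$ whose rate series is the constant $m-1$.

## IV. Impact of the threshold

Diagrams depend only on the derivatives of $f$ at $\bar v$, so many intensities share one loop series. Theorem 1 identifies the one that summation selects. For the threshold-linear neuron it is $v-1$, which is negative below threshold.

Let $\Phi_B$ be the summed rate and $\Phi$ the true rate. With $f=v-1$, the function $\sigma$ in Eq. 2 is $\sigma_B(s)=\exp\big(-(E-1)s+E(1-e^{-s})\big)$. Its integral is $\int_0^1(1-y)^{E-2}e^{Ey}dy$. Expanding the exponential gives

$$\Phi_B(E)=\frac{E-1}{Q(E)},\qquad Q(E)=\sum_{n\ge0}\ \prod_{l=0}^{n-1}\frac{E}{E+l}. \tag{12}$$

The function $Q$ is strictly increasing, and $Q(1)=e$.

**Corollary 3.** *For $f=\lfloor v-1\rfloor_+$ and every $E>1$, we have $1<\Phi/\Phi_B<e$. As $E\downarrow1$, $\Phi\sim E-1$ while $\Phi_B\sim(E-1)/e$.*

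*Proof.* The voltage reaches threshold at $s_0=\ln\frac E{E-1}$. On $[0,s_0]$, the ratio $\sigma_B/\sigma$ increases from $1$ to $e^\Theta$, where

$$\Theta=\int_0^{s_0}(1-v_s)\,ds=1-(E-1)s_0<1 .$$

It is constant afterwards. This gives the bounds, and also $1/\Phi=e^{-\Theta}/\Phi_B+O(s_0)$. The limits follow from Eq. 12, since $(E-1)s_0\to0$. ∎

For example, at $E=2$ the true rate is $1/(e-1+\ln2)\approx0.415$. Eq. 7 gives $0.414$, $0.362$ and $0.342$ at zero, one and two loops. The sum of all loops is $2/(e^2-1)\approx0.313$. Close to threshold, fluctuations double the mean field rate $(E-1)/2$, whereas the summed diagrams reduce it.

As $E\to\infty$, $\Theta\to0$ and so $\Phi_B/\Phi\to1$. This is consistent with the improvement at higher rates found at one loop in [4].

## V. Bistability and inhibitory stabilization

In a large homogeneous network with mean coupling $J$, stationary rates solve $r=\Phi(E+Jr)$ [4, 13]. We obtain the all-loop theory by summing the diagrams at fixed net input and then imposing self-consistency. In case (a), Theorem 1 shows that this recovers exactly the stationary states with positive net input.

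For threshold-linear neurons, it replaces $\Phi$ by $\Phi_B$. If $E<1$, the network has a quiescent state. An active state with net input $I>1$ occurs at $E=I-J\Phi(I)$. The two therefore coexist for some $E<1$ exactly when

$$J>J_c=\inf_{I>1}\frac{I-1}{\Phi(I)}. \tag{13}$$

For the summed theory, $J_c=\inf Q=e$. For the true network, $\Phi(I)<I-1$ because $v<I$, so Corollary 3 gives $J_c=1$. For the truncations of Eq. 8, $(E-1)/(m-1)$ increases with $m$, and $J_c$ is its limit at $m=1$.

| Theory | Mean field [4] | One loop [4] | Two loops | All loops | Exact |
|---|---|---|---|---|---|
| $J_c$ | $2$ | $9/4$ | $115/48$ | $e$ | $1$ |

The same constants govern paradoxical responses, the signature of inhibitory stabilization [14]. Consider the excitatory-inhibitory network of [4], with net inputs $I_\alpha=E_\alpha+Jr_e-gJr_i$ and both populations active. Differentiating the self-consistency equations gives

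$$\frac{\partial r_i}{\partial E_i}=\frac{\Phi'(I_i)\,\big(1-J\Phi'(I_e)\big)}{1-J\Phi'(I_e)+gJ\Phi'(I_i)}. \tag{14}$$

Both $\Phi'$ and $\Phi_B'$ are positive. On branches where the denominator is positive, the response is therefore paradoxical exactly when $J\Phi'(I_e)>1$.

By Eq. 12, $\Phi_B'<1/e$, so the summed theory has no such state for $J\le e$. The true network has one for every $J>1$ and $g\ge1$, at a suitable drive. Indeed, Corollary 3 and the mean value theorem give an $I>1$ with $J\Phi'(I)>1$. Choosing the drives so that $I_e=I_i=I$ makes the denominator at least one.

## VI. Discussion

We summed the loop expansion of the stochastic integrate-and-fire neuron. For exponential intensities with input above the reset, the diagrams determine the stationary voltage moments and rate exactly, even though the loop parameter is not small. For the threshold-linear neuron, they determine a different transfer function. Its error persists with all loops included, and hides coexistence and paradoxical responses throughout $1<J\le e$.

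These results concern equal-time stationary averages. The network statements concern the existence and static response of stationary states, not their dynamical stability. We reach $h=1$ by analytic continuation, and have proved convergence of the Borel integral there only under the last condition of Theorem 1.

Threshold-power laws with other exponents or gains, including those fitted in [5], are not covered. For them the mean field root of Eq. 11 need not have least modulus, and we do not know what their series sum to.

## Appendix A: Moment hierarchy

We first show that for $|1-h|<1$, the solutions of Eq. 10 with at most exponential growth form a one-dimensional space. Put $M_k=m_k/E^k$. The equations with $k>n_0$ are equivalent to

$$M_n=M_{n_0}-\sum_{k=n_0+1}^nb_k\sum_jf_jE^jM_{k+j},\qquad n\ge n_0. \tag{A1}$$

For $R>1$, use the norm $\sup_{n\ge n_0}R^{n_0-n}|M_n|$. The double sum is an operator of norm at most

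$$\sup_{k>n_0}|b_k|\ \frac R{R-1}\sum_j|f_j|(ER)^j. \tag{A2}$$

Since $|b_k|\le2/(k|h|)$, this is below $1/10$ for large $n_0$, locally uniformly in $h$. Each value of $M_{n_0}$ then determines a unique tail, holomorphic in $h$. Eq. 10 determines the earlier terms. The resulting one-dimensional spaces are nested in $R$, so they coincide.

Next, a nonzero solution has $m_0\ne0$ when $0<h\le1$.

- In case (a), Eq. 4 generates a Feller process on the compact interval $[0,E]$. It has a stationary law, whose moments solve Eq. 10 with $m_0=1$.
- In case (b), take $R=2$ and $M_{n_0}=1$. Eq. A1 gives $M_{n_0+1}\ge7/9$. Eq. 10 reads $M_{k-1}=(1-b_k)M_k+b_kEM_{k+1}$ with $0<b_k\le1$, so $M_0>0$.

We normalize $m_0=1$ and define, for entire $F=\sum F_jv^j$,

$$\langle F\rangle_h=\sum_jF_j\,m_j(h). \tag{A3}$$

This is holomorphic near $(0,1]$, and in case (a) it is the stationary average.

At $h=1$, $b_k=1/k$. Integrating $\partial_s(v_s^k\sigma)$ over $s>0$ shows that $\int_0^\infty v_s^k\sigma\,ds$ solves Eq. 10. This uses only $f(E)>0$. So $\langle F\rangle_1$ is given by Eq. 2 in both cases. It remains to identify $\langle F\rangle_h$ with the Borel sum.

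## Appendix B: Mean field roots at complex reset strength

Let

$$h=1-e^{-\epsilon},\qquad\chi(x)=\frac{1-e^{-x}}x=\int_0^1e^{-sx}ds,$$

so that $b_k=\chi(k\epsilon)/\chi(\epsilon)$. Let $H=\{\operatorname{Re}x\ge0\}$ and $G=\chi(H)$.

On $H$, $|\chi|<1$ except at $x=0$. Also, $\chi\to0$ at infinity and $\chi(2\pi i)=0$, so $G$ is compact. Finally, $G$ contains no negative number. If $1-e^{-x}=-cx$ with $c>0$, taking real parts forces $e^{-x}=1$, hence $x=0$, where $\chi=1$.

**Lemma 4.** *There is a holomorphic function $\Lambda$ near $G$, with $\Lambda(1)=\bar v$, such that $\Lambda(b)$ is a simple root of Eq. 11. For $b\in G$, every other root has strictly larger modulus, except for the root $-\bar v$ at $b=1$ in case (b).*

*Proof.* By Rouché's theorem, having a unique and simple root of least modulus is an open condition on $b$, and that root is holomorphic in $b$.

*Case (a), $0\le b\le1$.* The Taylor coefficients of $P_b$ are nonnegative and the linear one is positive. Its positive root $\Lambda$ is simple. If $|v|\le\Lambda$ and $v\ne\Lambda$, then $\operatorname{Re}P_b(v)<P_b(\Lambda)=E$.

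*Case (a), $b$ not real.* A root exists. If $\gamma=0$, $P_b$ is a nonconstant polynomial. If $\gamma>0$, $P_b-E$ has exponential type and is asymptotic to $v$ as $v\to-\infty$. It is therefore not a pure exponential, and has a zero by Hadamard's theorem.

No root is real, since that would require $vf(v)=0$ and $v=E$. Every root thus solves

$$b=\Psi(v)\equiv\frac{E-v}{vf(v)}.$$

On a circle $v=\rho e^{i\varphi}$ with $0<\varphi<\pi$, $|E-v|$ has positive derivative in $\varphi$, while $|f(v)|$ is positive and nonincreasing. So $|\Psi|$ has positive derivative in $\varphi$. It is also even in $\varphi$. It follows that $\Psi'\ne0$ off the real axis, so all roots are simple. Two distinct roots of equal modulus would be conjugate, which would force $b=\bar b$.

*Case (b).* Eq. 11 is $bv^2+(1-b)v=E$, which has one root at $b=0$. For $b\ne0$, roots $v_1,v_2$ of equal modulus would give

$$0\le\frac{(v_1+v_2)^2}{v_1v_2}=\frac{2-b-1/b}{E}.$$

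This requires $|b|=1$ or $b<0$, so within $G$ it happens only at $b=1$. Near $b=1$ there are two simple roots, close to $\pm\sqrt E$. For real $b<1$ their sum is negative, so the root near $+\sqrt E$ is the smaller one. By connectedness it is the smaller one for all $|b|<1$ near $1$. This extends $\Lambda$ through $b=1$. ∎

## Appendix C: Borel summability

We use the Nevanlinna–Sokal theorem [15]. Suppose $\phi$ is holomorphic in a disc $\operatorname{Re}(1/h)>1/R$ and satisfies there, for all $N$,

$$\Big|\phi(h)-\sum_{L<N}a_Lh^L\Big|\le C^{N+1}N!\,|h|^N. \tag{C1}$$

Then the series is Borel summable, and Eq. 9 converges to $\phi$ throughout that disc.

For use in Appendix D, we allow the input to be a convergent series $E(h)$. Then $\Lambda$ and $\bar v$ refer to $E(0)$. Eq. 5 still has a unique solution, since the added term is $O(h)$. Constants below do not depend on $N$, $k$, $x$ or $\epsilon$.

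Writing $m_k=y_1\cdots y_k$, Eq. 10 follows from

$$\mathcal N_\epsilon(y)_k\equiv y_k\Big(1+b_k\sum_jf_j\,y_{k+1}\cdots y_{k+j}\Big)-E=0. \tag{C2}$$

We solve this formally, truncate the formal solution, and compare it with an exact solution.

### 1. Formal solution

We seek $y_k=Y(k\epsilon,\epsilon)$ with $Y=\sum_n\epsilon^nY_n(x)$. Define

$$\mathcal M_F[Y]=\sum_jF_j\prod_{l=1}^jY(x+l\epsilon,\epsilon),\qquad\mathcal N[Y]=Y\Big(1+\frac{\chi(x)}{\chi(\epsilon)}\mathcal M_f[Y]\Big)-E .$$

Put $Y_0=\Lambda\circ\chi$ and $A(x)=P'_{\chi(x)}(Y_0(x))$. The derivative $\chi'$ is bounded on $\operatorname{Re}x>-1$. By Lemma 4, there is therefore a $\delta>0$ such that $\chi$, $Y_0$ and $1/A$ are bounded and holomorphic on $\operatorname{Re}x>-2\delta$.

On formal series with coefficients holomorphic in $\operatorname{Re}x>-\delta$, define

$$\|Y\|=\sum_{n,j\ge0}\frac{\tau^n\delta^j}{(n+j)!}\sup_H|Y_n^{(j)}|.$$

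The series of finite norm form a Banach algebra, by the Leibniz rule and $\binom j{j_1}\le\binom{n+j}{n_1+j_1}$. The norms of $\chi$, $Y_0$ and $1/A$ are finite and independent of $\tau$. Multiplication by $\epsilon$ has norm at most $\tau$, and $\epsilon\partial_x$ has norm at most $\tau/\delta$.

The shift $e^{\epsilon\partial_x}$ is multiplicative, so

$$\mathcal M_F[Y]=F(T_Y)1,\qquad T_YZ=e^{\epsilon\partial_x}(YZ).$$

The operator $T_Y$ differs from multiplication by $Y$ by at most $(e^{\tau/\delta}-1)\|Y\|$. On bounded sets, $\mathcal N$ and its derivative therefore differ by $O(\tau)$ from the map $Y\mapsto P_\chi(Y)-E(0)$ and its derivative. That map vanishes at $Y_0$, has derivative $A$ there, and has bounded second derivative.

For small $\tau$, it follows that $Y\mapsto Y-\mathcal N[Y]/A$ is a contraction of a small ball about $Y_0$. Its fixed point $Y$ has leading term $Y_0$ and solves $\mathcal N[Y]=0$. Taylor expansion about points of $H$ gives

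$$|Y_n(x)|\le2\|Y\|\,n!\,(2/\tau)^n,\qquad\operatorname{Re}x\ge-\delta/2. \tag{C3}$$

The coefficients of $\mathcal M_F[Y]$ obey a bound of the same form.

This solution generates the loop expansion. The formal products $\hat m_k=\prod_{l=1}^kY(l\epsilon,\epsilon)$ solve Eq. 10. Taking logarithms and summing powers of $l$ shows that $\hat m_k=\bar v^k\sum_Lh^Lp_L(k)$ for polynomials $p_L$. The functional

$$F\mapsto\sum_Lh^L\,\big(p_L(v\partial_v)F\big)(\bar v)$$

thus satisfies Eq. 5 for every $\psi=v^{k-1}$. Each order involves only finitely many derivatives at $\bar v$, so it satisfies Eq. 5 for all $\psi$. By uniqueness it is $\mu$. Hence $\mathcal M_F[Y]|_{x=0}=\mu[F]$.

### 2. Truncation

Let $Y^{[N]}=\sum_{n<N}\epsilon^nY_n$. By Eq. C3, there are $K$ and a small $c<\delta/2$ such that

$$|Y^{[N]}-Y_0|\le K|\epsilon|\quad\text{for }\operatorname{Re}x\ge-\delta/2,\ |\epsilon|\le2c/N .$$

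Let $\Omega_N=\{\epsilon\in H:|\epsilon|\le c/N\}$, and fix $x\in H$. The $j$th product in $\mathcal N[Y^{[N]}]$ or $\mathcal M_F[Y^{[N]}]$ is holomorphic in $\epsilon$ within distance $c/(N+j)$ of $\Omega_N$, and is bounded there by $C^{j+1}$. By Cauchy's estimate, its Taylor remainder of order $N$ on $\Omega_N$ is at most

$$C^{j+1}\big((N+j)|\epsilon|/c\big)^N\le C^{j+1}e^j\,(N|\epsilon|/c)^N .$$

We may sum over $j$ because $f$ and $F$ are entire. Below order $N$, the Taylor coefficients agree with those of the formal solution. So on $H\times\Omega_N$,

$$\big|\mathcal N[Y^{[N]}]\big|+\big|\mathcal M_F[Y^{[N]}]-(\mathcal M_F[Y])^{[N]}\big|\le C\,(N|\epsilon|/c)^N. \tag{C4}$$

### 3. Linear estimate

Consider the convex set $\mathcal T=\{y\in\ell^\infty:\sup_k|y_k-Y_0(k\epsilon)|\le(K+1)|\epsilon|\}$. Let $D$ be the derivative of $\mathcal N_\epsilon$ at a point of $\mathcal T$, or an average of such derivatives. We claim that for all small nonzero $\epsilon\in H$,

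$$\|D^{-1}\|\le C/|\epsilon|. \tag{C5}$$

On $\mathcal T$, $|y_{k+l}-Y_0(k\epsilon)|\le C(1+l)|\epsilon|$. Also, $|b_k-\chi(k\epsilon)|\le C|\epsilon|$. Differentiating Eq. C2 therefore gives $\|D-\mathsf A\|\le C|\epsilon|$, where

$$(\mathsf Aw)_k=\sum_{l\ge0}a_l(\chi(k\epsilon))\,w_{k+l},$$

$$a(b,z)\equiv\sum_la_l(b)z^l=1+b\sum_jf_j\Lambda^j(1+z+\dots+z^j)=\frac{E-P_b(z\Lambda)}{(1-z)\Lambda}.$$

*Case (a).* By Lemma 4, $a\ne0$ for $b\in G$ and $|z|\le1$. By compactness, this persists for $b$ near $G$ and $|z|\le\kappa$, for some $\kappa>1$. Write $1/a=\sum_lc_l(b)z^l$. Cauchy's estimates bound $a_l\circ\chi$, $c_l\circ\chi$ and $(c_l\circ\chi)'$ on $H$ by $C\kappa^{-l}$. Define $\mathsf C$ like $\mathsf A$, with $c_l$ in place of $a_l$. Then

$$(\mathsf{AC}w)_k=\sum_{l,n}a_l(\chi(k\epsilon))\,c_n(\chi(k\epsilon+l\epsilon))\,w_{k+l+n}=w_k+O(|\epsilon|\,\|w\|),$$

and likewise for $\mathsf{CA}$. So $D$ has a uniformly bounded inverse.

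*Case (b).* Here $D$ is bidiagonal, and $a_0=E/\Lambda$ is bounded away from zero. By Lemma 4, $|a_1/a_0|\le1$ on $G$, with equality only at $b=1$. Let $\rho_k=|D_{k,k+1}/D_{k,k}|$. Then $\rho_k\le1+C|\epsilon|$ for all $k$. For $k|\epsilon|\ge1$, $\chi(k\epsilon)$ stays away from $1$, so $\rho_k\le\vartheta$ for a fixed $\vartheta<1$. Hence

$$\rho_k\cdots\rho_{k+n-1}\le e^C\,\vartheta^{\max(0,\,n-1/|\epsilon|)}.$$

Summing the Neumann series gives Eq. C5.

### 4. Exact solution

Let $y^{[N]}_k=Y^{[N]}(k\epsilon,\epsilon)$, and let $D$ be the derivative of $\mathcal N_\epsilon$ at $y^{[4]}$. Consider $y\mapsto y-D^{-1}\mathcal N_\epsilon(y)$ on the ball of radius $|\epsilon|^2$ about $y^{[4]}$. The second derivative of $\mathcal N_\epsilon$ is bounded there. By Eqs. C4 and C5, this map has Lipschitz constant $O(|\epsilon|)$ and moves the center by $O(|\epsilon|^3)$.

It therefore has a fixed point $y\in\mathcal T$, holomorphic for small $\epsilon$ with $\operatorname{Re}\epsilon>0$. This covers a region

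$$\mathcal H=\{|1-h|<1,\ |h|<h_0\}.$$

The products $m_k=y_1\cdots y_k$ solve Eq. 10 and obey $|m_k|\le C^k$. Define $\langle F\rangle_h$ from them by Eq. A3. For constant $E$, this is the function of Appendix A.

Averaging the derivative along the segment from $y$ to $y^{[N]}$, and using Eqs. C4 and C5 again, gives

$$\|y-y^{[N]}\|\le C|\epsilon|^{-1}(N|\epsilon|/c)^N,\qquad\epsilon\in\Omega_N.$$

By Eq. C4, the same bound holds for the difference between $\langle F\rangle_h$ and the polynomial $(\mathcal M_F[Y])^{[N]}|_{x=0}$. For a small $c'$, that polynomial is a holomorphic function of $h$ on $|h|\le2c'/N$, bounded uniformly in $N$. Re-expanding it in $h$ by Cauchy's estimate gives $|\mu_L[F]|\le C((L+1)/c')^L$ and

$$\Big|\langle F\rangle_h-\sum_{L<N}\mu_L[F]h^L\Big|\le\frac C{|h|}\Big(\frac{N|h|}{c'}\Big)^N,\qquad h\in\mathcal H,\ |h|\le c'/N .$$

Apply this with $N+1$ and move the last term of the sum to the right side. This gives Eq. C1 for $|h|\le c'/(N+1)$. For larger $|h|$, each of the $N+1$ terms on the left of Eq. C1 is at most $C((N+1)|h|/c')^N$, so Eq. C1 holds there too. Since $\mathcal H$ contains a disc $\operatorname{Re}(1/h)>1/R$, $\langle F\rangle_h$ is the Borel sum.

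Finally, suppose $f(\rho)<1-E/\rho$ in case (a). Since $|b_k|\le1$, Eq. A2 is below one with $n_0=0$ and $R=\rho/E$, uniformly on $|1-h|<1$. So $\langle F\rangle_h$ is bounded and holomorphic on that whole disc, and Eq. C1 extends to it. That disc is $\operatorname{Re}(1/h)>1/2$, which contains $h=1$. This completes the proof of Theorem 1. ∎

## Appendix D: Divergence

### 1. Exponential intensity

The upper bound follows from Theorem 1. For the lower bound, we transfer divergence from a solvable limit to almost all parameters, following an idea used for normal forms by Pérez-Marco [16].

Put $w=v-\bar v$, $\bar f=f(\bar v)$, $\xi=1/\bar v$, $\zeta=1/(\bar v\bar f)$ and $\eta=h\bar v$. The map $(\beta,E)\mapsto(\xi,\zeta)$ is a diffeomorphism of $(0,\infty)^2$. With $U=1-\zeta w-(1+\xi w)e^w$, Eq. 6 becomes

$$\mu[F]=F(0)+\sum_{n\ge1}\frac{(-\eta)^n}{(n+1)!}\,\mu\Big[(1+\xi w)^{n+1}e^w\,\partial_w^n\frac{F-F(0)}U\Big]. \tag{D1}$$

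The coefficient of $w^j$ in $w/U$ is a polynomial in $(\xi,\zeta)$ of degree at most $j$, divided by $(1+\xi+\zeta)^{j+1}$. Order $\eta^L$ takes at most $L$ iterations of Eq. D1, which together lower the degree in $w$ by at most $2L$. Applying this to $F=e^w$ gives

$$\frac{r_L}{\bar f\,\bar v^L}=\frac{\Pi_L(\xi,\zeta)}{(1+\xi+\zeta)^{3L}},$$

where $\Pi_L$ is a polynomial of degree at most $5L$.

Eq. D1 is regular at $\xi=\zeta=0$. There, taking $F=Ue^{\lambda w}$ gives $\mu[e^{\lambda w}]=\chi(\lambda\eta)\,\mu[e^{(\lambda+1)w}]$. The series $W(\lambda)=\ln\mu[e^{\lambda w}]$ has coefficients polynomial in $\lambda$, and obeys

$$W(\lambda+1)-W(\lambda)=-\ln\chi(\lambda\eta)=-\sum_{L\ge1}\frac{B_L}{L\,L!}(\lambda\eta)^L,$$

where $B_L$ are the Bernoulli numbers. A polynomial with $p(\lambda+1)-p(\lambda)=\lambda^L$ has $p'(0)=B_L$. So $\mu[w]=W'(0)=-\sum_LB_L^2\,\eta^L/(L\,L!)$ at $\xi=\zeta=0$.

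For all $(\xi,\zeta)$ we have $\mu[U]=0$, that is, $\mu[e^w]=1-\zeta\mu[w]-\xi\mu[we^w]$. Hence, for even $L\ge2$,

$$\partial_\zeta\Pi_L(0,0)=\frac{B_L^2}{L\,L!}\ge\frac{4\,L!}{L\,(2\pi)^{2L}}. \tag{D2}$$

Suppose $|r_L/L!|^{1/L}\to0$ on a set of positive measure. By Egorov's theorem, $|\Pi_L/L!|^{1/L}\to0$ uniformly on a set $X$ of positive measure inside some square $V=[0,\ell]^2$. The Remez inequality of Brudnyi and Ganzburg [17] states that

$$\sup_V|p|\le(8|V|/|X|)^{n}\sup_X|p|$$

for real polynomials of degree at most $n$ in two variables. So the convergence is uniform on $V$. Markov's inequality on the edge $\xi=0$ gives $|\partial_\zeta\Pi_L(0,0)|\le50L^2\ell^{-1}\sup_V|\Pi_L|$. This contradicts Eq. D2.

### 2. Threshold-linear intensity

Suppose the series $\mu[v]=1+\mu[f]$ converges. It then equals its Borel sum. So the function $m_1(h)$ of Appendix C extends holomorphically to a small disc $\mathcal D$ about $0$, on which we may assume $|E(h)|>1$. Eq. 10 extends every moment meromorphically to $\mathcal D$:

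$$m_{k+1}=m_k+(Em_{k-1}-m_k)/b_k. \tag{D3}$$

Put $q=1-h$. Poles can occur only at zeros of the $b_k$, which lie on $|q|=1$. Each $m_k$ is bounded on the side $|q|<1$, so it has no poles. The functions

$$\omega_k=k^{-1}\ln|m_k/E^k|$$

are therefore subharmonic on $\mathcal D$.

Where $|q|<1$, $b_k\to0$, and Eq. C2 gives $y_k\ne0$ and $y_k\to E$. So $\omega_k\to0$ there, and $\omega_k\le C$.

Where $|q|>1$, we have $|b_k|\ge(|q|^k-1)/(k|h|)\ge(|q|-1)/|h|$. By Eq. D3, $\max(|m_k|,|m_{k-1}|)$ grows by a factor of at most $1+C/|b_k|$ per step. Since $\sum_k1/|b_k|<\infty$, the sequence $m_k$ is bounded at each such $h$. So $\limsup\omega_k\le-\ln|E|<0$ there. We also have the bound $\omega_k\le\ln\big(C/(|q|-1)\big)$, which is integrable in area.

Take a disc inside $\mathcal D$ that contains $0$ in its interior and is centered at a point $h_*$ with $|1-h_*|<1$. Part of this disc has $|q|>1$. The sub-mean value inequality and Fatou's lemma give

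$$0=\lim_k\omega_k(h_*)\le\text{mean over the disc of }\limsup_k\omega_k<0,$$

a contradiction. This completes the proof of Theorem 2. ∎
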